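# A Two-Point Lower Bound for the Risk in Estimating the Value of a Probability Density

Claude

*Autonomous unpublished manuscript*

Brown and Farrell (1990) bounded the minimax squared error risk for estimating $f(0)$ when the density $f$ is at most $a$ and has Lipschitz constant $b$ on $[-\frac18,\frac18]$. Their bound is the solvability threshold of a differential equation, which they locate numerically. Here the Cauchy–Schwarz inequality, applied to two densities of their subfamily, gives a bound in closed form. It exceeds every lower bound in their table and raises their asymptotic constant from .69 to $(3/e^2)^{1/3}>.74$. Their general inequality, and the comparison theorem on which it rests, are also recovered by a short truncation argument. The bounds hold on the subfamily for all $a,b>0$. They apply to the full class when that class contains the subfamily, as it does for $a\le4$.

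KEY WORDS: Density estimation; Differential inequality; Hellinger affinity; Minimax risk.

## 1. INTRODUCTION

### 1.1 Overview

A rate of convergence does not tell how much room there is to improve an estimator at a given sample size. For that one needs a lower bound with an explicit constant. Brown and Farrell (1990), henceforth BF, gave such a bound for a Lipschitz density at a point. Their result has three parts:

1. The minimax risk is at least a number $r_*$, defined through an ordinary differential equation. This is their (2.9), and it depends on their Theorem A.1.
2. Numerical integration gives values of $r_*$ for sample sizes from $30$ to $10^9$.
3. Asymptotically the minimax risk is at least .69 times $(a^2b^2/3n^2)^{1/3}$, the risk of the best kernel estimator.

This article gives shorter proofs of all three. Theorem 2.1 and its corollary improve the numbers in parts 2 and 3. They use no Fisher information, differential equation, or normal approximation. Table 1 shows the comparison. Theorem 2.2 is part 1 for all $a,b,n$, and the Appendix proves Theorem A.1 under weaker hypotheses.

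As in BF, the bounds are proved on a subfamily and then transferred to the full class. The transfer needs a restriction that BF leave implicit. The condition $a\le4$ suffices and covers their whole table. Remark 2.1 shows that some such condition is necessary.

**Table 1. The Normalized Bound $\rho_0$ of (2.7) (Upper Entry) and the Bound Reported by BF (Lower Entry)**

| $(a,b)$ | $n=30$ | 60 | 100 | 200 | 500 | $10^3$ | $10^4$ | $10^5$ | $10^6$ | $10^7$ | $10^8$ | $10^9$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $(\frac12,\frac12)$, $(1,2)$ | .39 | .41 | .42 | .43 | .44 | .50 | .62 | .68 | .71 | .72 | .73 | .73 |
| | .31 | .33 | .35 | .36 | .38 | .44 | .56 | .63 | .66 | .68 | .69 | .69 |
| $(1,\frac12)$ | .34 | .41 | .45 | .50 | .55 | .57 | .64 | .68 | .71 | .72 | .73 | .73 |
| | .21 | .27 | .31 | .37 | .43 | .47 | .56 | .63 | .66 | .68 | .69 | .69 |
| $(\frac12,1)$ | .38 | .41 | .42 | .43 | .44 | .45 | .59 | .67 | .70 | .72 | .73 | .73 |
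| | .29 | .32 | .34 | .36 | .38 | .39 | .54 | .62 | .66 | .68 | .69 | .69 |
| $(1,1)$ | .44 | .46 | .48 | .50 | .52 | .55 | .63 | .68 | .71 | .72 | .73 | .73 |
| | .33 | .37 | .39 | .41 | .44 | .48 | .57 | .63 | .66 | .68 | .69 | .69 |
| $(\frac12,2)$ | .27 | .38 | .41 | .43 | .44 | .45 | .55 | .65 | .70 | .72 | .73 | .73 |
| | .25 | .30 | .32 | .35 | .37 | .38 | .50 | .61 | .65 | .68 | .69 | .69 |

### 1.2 Asymptotic Results

The constant .74 is not the best known. Donoho and Liu (1991) combined hardest one-dimensional subproblems, asymptotic normality, and numerical results on a bounded normal mean. As BF report, that method gives .85, but it supplies no finite sample bounds.

Another approach integrates the information inequality against a prior. See Brown and Gajek (1990), Takatsu and Kuchibhotla (2024), and especially Young (2026), who obtained explicit constants for pointwise regression by optimizing over a prior and an auxiliary function. Theorem 2.1 needs neither, and its asymptotic constant comes from maximizing $x^{2/3}e^{-2x/3}$.

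### 1.3 Two-Point Subfamilies

The densities used here are those of BF. Reduction to two hypotheses is classical (Farrell 1972; Le Cam 1973), as is the use of Hellinger distance to bound moments of estimators (Hasminskii and Ibragimov 1975; see also Nishiyama 2020). No novelty is claimed for the general inequality (2.6) below. The observation made here is that it is already sharp enough to surpass the numbers of BF.

The form of the inequality matters. If $A$ is the affinity of one observation, then (2.6) yields the factor $A^{2n}$. The familiar Hellinger form of the two-point bound for squared error (Polyanskiy and Wu 2025, chap. 31) has the smaller factor $2A^n-1$, which here would give only about .66.

### 1.4 Cramér–Rao Inequality

The number $r_*$ is defined in terms of Fisher information, so Theorem 2.2 keeps the first step of BF. That step, in the tradition of Hodges and Lehmann (1951), turns the Cramér–Rao inequality into a differential inequality for the bias.

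The difficulty is to pass from the inequality to an equation whose right side is defined only on a strip and is not Lipschitz at its edges. BF perturb the strip, continue local solutions, exclude contact with each edge, and then remove the perturbation. The Appendix instead truncates the right side and checks two signs. Truncation is a standard device in the method of lower and upper solutions, which goes back to Perron (1915); see Cherpion and De Coster (2000) for a modern treatment. No theorem of that method is assumed.

## 2. MAIN RESULTS

### 2.1 Constraints

For $a,b>0$, let $\mathfrak F_{a,b}$ consist of the densities with $f(x)\le a$ and $|f(x)-f(y)|\le b|x-y|$ for $x,y\in[-\frac18,\frac18]$. An estimator $\delta$ based on $n$ independent observations has risk $R_n(f,\delta)=E_f(\delta-f(0))^2$.

Following BF, put $m=(b/a)(1-\sqrt{1-a^2/b})$ if $a^2<b$, and $m=b/a$ otherwise. Then put
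$$
T=\min\Big\{b^{1/2},\ m,\ \frac b{2a},\ 4.5\Big(\frac{ab}{n\sqrt3}\Big)^{1/3}\Big\},\qquad \xi=\frac{a-T}{1-T^2/b}.\tag{2.1}
$$
The quadratic $a-2t+at^2/b$ has smaller root $m$ if $a^2<b$, and is nonnegative otherwise. Hence $2T\le a+aT^2/b$. Together with $aT/b\le\frac12$, this gives $T\le 2a/3$, $T^2\le b/3$, and $a/2\le\xi<a$.

Let $S=\{x:|x|<1/(2\xi)\}$. For $0\le\theta\le T$ define
$$
f_{\pm\theta}=(\xi\pm g_\theta)1_S,\qquad g_\theta(x)=(\theta-b|x|)^+-\xi\theta^2/b,\tag{2.2}
$$
and write
$$
w=\xi\theta/b<\tfrac12,\qquad \Delta(\theta)=g_\theta(0)=\theta(1-w).
$$
Since $w<\frac12$, the triangle in $g_\theta$ has its base inside $S$. Therefore
$$
\int_Sg_\theta=0,\qquad \int_Sg_\theta^2=\frac{\theta^3}{b}\Big(\frac23-w\Big),\qquad |g_\theta|\le\Delta(\theta).\tag{2.3}
$$
Also $\Delta'=1-2w>0$ and $\Delta(T)=a-\xi\le\xi$. Thus each $f_{\pm\theta}$ is a density, is bounded by $a$, and has Lipschitz constant $b$ on $S$.

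Define
$$
M_n=\inf_\delta\sup_{|\theta|\le T}R_n(f_\theta,\delta).
$$
If $\xi<4$, and in particular if $a\le4$, then $S\supset[-\frac18,\frac18]$. The subfamily then lies in $\mathfrak F_{a,b}$, so
$$
M_n\le\inf_\delta\sup_{f\in\mathfrak F_{a,b}}R_n(f,\delta).\tag{2.4}
$$

### 2.2 The Lower Bound

**Theorem 2.1.** Let $a,b>0$, $n\ge1$, and $0<\theta\le T$, and write $\Delta=\Delta(\theta)$. Every estimator $\delta$ satisfies
$$
\max_\pm R_n(f_{\pm\theta},\delta)\ \ge\ B_n(\theta):=\Delta^2(1-\eta)^{2n},\qquad 
\eta=\frac{\theta^3(\frac23-w)}{b\,\big(\xi+\sqrt{\xi^2-\Delta^2}\big)}.\tag{2.5}
$$

*Proof.* Assume that both risks are finite. Let $P_\pm$ be the joint densities of the sample, let $e_\pm=\delta-f_{\pm\theta}(0)$, and let $A=\int\sqrt{f_\theta f_{-\theta}}$. Since $e_--e_+=2\Delta$, the Cauchy–Schwarz inequality applied to each term gives
$$
2\Delta A^n=\int(e_--e_+)\sqrt{P_+P_-}\ \le\ R_n(f_{-\theta},\delta)^{1/2}+R_n(f_\theta,\delta)^{1/2}.\tag{2.6}
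$$
The larger risk is therefore at least $\Delta^2A^{2n}$. By (2.3),
$$
1-A=\int_S\Big(\xi-\sqrt{\xi^2-g_\theta^2}\Big)=\int_S\frac{g_\theta^2}{\xi+\sqrt{\xi^2-g_\theta^2}}\le\eta .
$$
Finally, $\eta\le\xi^{-1}\int_Sg_\theta^2\le\Delta^2/\xi^2\le1$, so $A^{2n}\ge(1-\eta)^{2n}$. ∎

One choice of $\theta$ serves for all the numerical results. With the normalization of BF, set
$$
\theta_n=\min\{T,(\xi b/n)^{1/3}\},\qquad \rho_0(a,b,n)=\Big(\frac{3n^2}{a^2b^2}\Big)^{1/3}B_n(\theta_n).\tag{2.7}
$$

### 2.3 The Asymptotic Lower Bound

**Corollary 2.1.** For fixed $a,b>0$,
$$
\liminf_{n\to\infty}\Big(\frac{3n^2}{a^2b^2}\Big)^{1/3}M_n\ \ge\ \lim_{n\to\infty}\rho_0(a,b,n)=\Big(\frac3{e^2}\Big)^{1/3}=.7404\ldots
$$
If $a\le4$, the same lower bound holds for the minimax risk over $\mathfrak F_{a,b}$.

*Proof.* As $n\to\infty$, $T\to0$ and $\xi\to a$. Since $4.5/3^{1/6}>1$, eventually $\theta_n=(\xi b/n)^{1/3}$. Then $w\to0$, $\Delta\sim(ab/n)^{1/3}$, and $n\eta\to\frac13$. Hence $B_n(\theta_n)\sim(ab/n)^{2/3}e^{-2/3}$. Apply Theorem 2.1 and (2.4). ∎

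### 2.4 The Cramér–Rao Bound

For $x\in S$ with $b|x|\ne|\theta|$, the derivative of $f_\theta(x)$ in $\theta$ is
$$
\dot f_\theta(x)=1\{b|x|<|\theta|\}-2\xi|\theta|/b.
$$
Let $I(\theta)=\int_S\dot f_\theta^2/f_\theta$ and $J(\theta)=\max\{I(\theta),I(-\theta)\}$. On $S$ we have $f_\theta\ge\xi-\Delta(|\theta|)$. By dominated convergence, $J$ is finite and continuous on $[0,T)$, and also at $T$ if $\xi>a/2$.

BF define $r_*$ as the infimum of those $r$ for which
$$
c'(\theta)=\sqrt{nJ(\theta)\,(r-c^2(\theta))}-1+2\xi\theta/b,\qquad c(0)=0,\tag{2.8}
$$
has a solution on $[0,T]$. In the boundary case $\xi=a/2$ one has $J(T)=\infty$, and the interval must be read as $[0,T)$.

**Theorem 2.2.** For all $a,b>0$ and $n\ge1$, $r_*\le M_n$. If $\xi<4$, then $r_*$ is also a lower bound for the minimax risk over $\mathfrak F_{a,b}$.

*Proof.* Suppose that $\delta$ has risk at most $r<\infty$ throughout the subfamily. It suffices to solve (2.8) for this $r$. Truncating $\delta$ to $[0,a]$ does not increase its risk, so take it to be bounded. Put $\mu(\theta)=E_\theta\delta$ and $\beta(\theta)=\mu(\theta)-f_\theta(0)$.

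The joint density is Lipschitz in $\theta$, uniformly on the bounded set $S^n$. Thus $\mu$ is Lipschitz and may be differentiated under the integral sign for $|\theta|<T$. Its derivative is the covariance of $\delta$ with the score, so
$$
\mu'\le\sqrt{nI\operatorname{var}_\theta\delta}\le\sqrt{nI\,(r-\beta^2)}.
$$
Let $p(\theta)=\frac12[\beta(\theta)-\beta(-\theta)]$. Then $p(0)=0$ and $p^2\le r$. Since $u\mapsto\sqrt{r-u^2}$ is even and concave,
$$
p'(\theta)+\Delta'(\theta)=\tfrac12[\mu'(\theta)+\mu'(-\theta)]\le\sqrt{nJ(\theta)\,(r-p^2(\theta))}.
$$
Theorem A.1, with $h=\sqrt{nJ}$, $k=\Delta'$, and $v\equiv r$, gives a solution of (2.8) on $[0,T)$. If $\xi>a/2$, then $c'$ is bounded, so $c$ has a limit at $T$. The equation then extends to $T$ by continuity. The last assertion follows from (2.4). ∎

### 2.5 Kernel Estimators

For comparison, take the triangular kernel estimator of Sacks and Ylvisaker (1981),
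$$
\delta_n=\frac1{n\alpha}\sum_{i=1}^n\Big(1-\frac{|X_i|}{\alpha}\Big)^+,\qquad \alpha=\Big(\frac{3a}{nb^2}\Big)^{1/3}.
$$
If $\alpha\le\frac18$, then on $\mathfrak F_{a,b}$ its absolute bias is at most $b\alpha/3$ and its variance is at most $2a/(3n\alpha)$. Hence
$$
\sup_{f\in\mathfrak F_{a,b}}R_n(f,\delta_n)\le\Big(\frac{a^2b^2}{3n^2}\Big)^{1/3}.\tag{2.9}
$$
For $a\le4$, Corollary 2.1 shows that $\delta_n$ is asymptotically within a factor of 1.36 of minimax. The factor obtained by BF is 1.45.

*Remark 2.1.* A member of $\mathfrak F_{a,b}$ is at most 4 somewhere on $[-\frac18,\frac18]$, and so is at most $a_0=4+b/4$ on the whole interval. For $a>a_0$, therefore, $\mathfrak F_{a,b}=\mathfrak F_{a_0,b}$. By (2.9) the normalized minimax risk is then eventually at most $(a_0/a)^{2/3}$. Thus neither .69 nor any other positive constant can hold over the full class for all $a$.

### 2.6 Description of the Table

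Each upper entry of Table 1 is the value of (2.7), rounded down. For example, $a=b=1$ and $n=30$ give $T=\frac12$, $\xi=\frac23$, and
$$
\theta_n\approx.28114,\quad w\approx.18743,\quad \Delta\approx.22845,\quad \eta\approx.008237,\quad \rho_0\approx.442.
$$
The value of $\rho_0$ depends on $(a,b)$ only through $b/a^2$, which is why two pairs share a row.

The lower entries are quoted from BF. Their fifth row repeats the label $(\frac12,1)$ and is read here as $(\frac12,2)$. Its entries also lie below those computed here for $(\frac12,1)$, so the comparison does not depend on this reading.

Every upper entry exceeds the corresponding lower entry by at least .02. Both are bounds for the normalized $M_n$, so each ratio of kernel risk to lower bound reported by BF is reduced. It is not claimed that $B_n(\theta_n)\ge r_*$ for every $a,b,n$. The general statement about $r_*$ is Theorem 2.2.

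## APPENDIX: A DIFFERENTIAL INEQUALITY

**Theorem A.1.** Let $h,k,v:[0,T)\to[0,\infty)$ be continuous, with $v$ nondecreasing. Let $p$ be locally absolutely continuous, with $p^2\le v$ and
$$
p'\le h\sqrt{v-p^2}-k\quad\text{a.e.}\tag{A.1}
$$
Then there is a continuously differentiable $q$ on $[0,T)$ with $q(0)=p(0)$, $p\le q\le\sqrt v$, and
$$
q'=h\sqrt{v-q^2}-k.\tag{A.2}
$$

*Remark.* Theorem A.1 of BF assumes that $q_1'=h\sqrt{v_1-q_1^2}-k$ with $v_1\le v_2$, and produces a solution $q_2\ge q_1$ of the equation with $v_2$. It is the case $p=q_1$, $v=v_2$. Their boundedness and strict positivity assumptions are not needed.

*Proof.* Let $\pi(\theta,y)$ be the point of $[p(\theta),\sqrt{v(\theta)}]$ nearest to $y$, and put
$$
F(\theta,y)=h(\theta)\sqrt{v(\theta)-\pi^2(\theta,y)}-k(\theta).
$$
This function is continuous on $[0,T)\times\mathbf R$, and $|F|\le h\sqrt v+k$. By Peano's theorem, $q'=F(\theta,q)$, $q(0)=p(0)$, has a solution on $[0,T)$. [Explicitly, Tonelli's approximations $q_j(\theta)=p(0)+\int_0^{(\theta-1/j)^+}F(s,q_j(s))\,ds$ are uniformly Lipschitz on compact intervals. By the Arzelà–Ascoli theorem a subsequence converges locally uniformly, and its limit is a solution.]

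Where $q<p$, we have $\pi=p$, so $q'\ge p'$ a.e. by (A.1). Where $q>\sqrt v$, we have $\pi=\sqrt v$, so $q'=-k\le0$. Thus each of the continuous functions $p-q$ and $q-\sqrt v$ is nonpositive at $0$ and is nonincreasing on every interval where it is positive. Neither can become positive. Hence $\pi(\theta,q(\theta))=q(\theta)$ throughout, and $q$ satisfies (A.2). ∎
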